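# The Price of Batching for Symmetric Problems in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many pulls are needed to solve a pure exploration problem in multi-armed bandits (MAB) with few rounds of adaptivity. We consider all *symmetric* problems: rewards lie in $[0,1]$, correctness depends only on the means, and the labels of the arms play no role. Coarse ranking is one example. We show that a symmetric problem solvable with $T$ adaptive pulls and error $1/10$ is solvable with error $1/3$ using $R$ rounds and

$$\tilde O\left(T+(T/R)^{\frac32+\frac{1}{2^{R+1}-2}}\right)$$

pulls, whatever the number of arms. For every $R$, this is tight up to polylogarithmic factors in the worst case over problems. The hard problems are coarse ranking problems in which the cluster sizes may be chosen from a menu. We also show that any halting sequential algorithm on randomly ordered Bernoulli arms can be simulated exactly. A run with $N$ pulls costs at most $(1+\epsilon)N$ pulls and, with high probability, $\tilde O(N^{1/3}/\epsilon^5)$ rounds.

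## 1 Introduction

We are given $n$ arms. A pull of the $i$-th arm returns an independent sample from an unknown distribution on $[0,1]$ with mean $\theta_i$. A *sequential* algorithm sees each reward before choosing the next pull. A *batched* algorithm works in rounds, and must fix all pulls of a round before seeing any of their rewards.

Karpov and Zhang [13] studied batched algorithms for *coarse ranking*. Given a boundary vector $0=m_0<m_1<\dots<m_k=n$, one must split the arms into clusters of sizes $m_j-m_{j-1}$, so that arms in earlier clusters have strictly larger means. They showed that $\log n$ rounds suffice to match the instance complexity up to logarithmic factors. This single result covers best arm identification, top-$m$ identification and sorting.

Many related questions are not covered. A grader may be free to use any of several permitted grade distributions. A platform may tolerate some misplaced workers, or may want to cut the ranking at its largest gap [16]. Like coarse ranking, these questions do not depend on the labels of the arms. Does that property alone make a problem easy to batch? If not, how large can the loss be?

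**Our Contributions.** We determine the worst-case loss for every number of rounds. For a permutation $\sigma$ of $[n]$, write $\theta\circ\sigma=(\theta_{\sigma(1)},\dots,\theta_{\sigma(n)})$.

**Definition 1** (Symmetric Problem). *A problem specifies a set $\Theta\subseteq[0,1]^n$ of mean vectors and a set of correct answers for each $\theta\in\Theta$. It is symmetric if $\Theta$ is closed under permutations, and permutations act on answers so that $y$ is correct for $\theta\circ\sigma$ exactly when $\sigma y$ is correct for $\theta$. An algorithm has error $\delta$ if it is correct with probability at least $1-\delta$ on all arms whose mean vector is in $\Theta$.*

**Definition 2** (Price of Batching). *Let $W(T,R)$ be the least $W$ with the following property. Every symmetric problem, on any number of arms, that has a sequential algorithm with budget $T$ and error $1/10$ also has an $R$-round algorithm with budget $W$ and error $1/3$.*

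**Theorem 1.** *Let $\beta_R\triangleq\frac32+\frac1{2^{R+1}-2}$. For all sufficiently large $T$ and all $1\le R\le T$,*

$$W(T,R)=\tilde\Theta\left(T+(T/R)^{\beta_R}\right),$$

*where $\tilde\Theta$ hides fixed powers of $\log T$.*

Thus one, two and three rounds cost about $T^2$, $T^{5/3}$ and $T^{11/7}$ pulls. The cost falls to $T^{3/2}$ at $\log\log T$ rounds and stays there for any polylogarithmic number of rounds. It becomes nearly linear at $T^{1/3}$ rounds. In more detail, we prove the following.

1. In the fixed budget case, we obtain the upper bound by a black-box simulation that knows nothing about the problem (Section 3).
2. In the fixed confidence case, where no budget is known, the simulation reproduces exactly the behavior of any halting algorithm on randomly ordered Bernoulli arms. A run with $N$ pulls costs at most $(1+\epsilon)N$ pulls and, with high probability, $\tilde O(N^{1/3}/\epsilon^5)$ rounds (Section 4).
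3. The polynomial loss already occurs for *coarse ranking with a menu*, where the algorithm may use any boundary vector from a given set (Section 5). The logarithmic round bound of [13] therefore relies on the boundary vector being fixed.

The upper bound rests on the fact that $t$ pulls distinguish only about $\sqrt t$ means. We give each arm pulled about $t$ times a random *tag* with $\tilde O(\sqrt t)$ likely values, such that arms with the same tag are *exactly* interchangeable. Samples can then be prepared per tag instead of per arm. At most $T/t$ arms receive $t$ pulls, and $\min\{\sqrt t,T/t\}\le T^{1/3}$.

**Related Work.** Coarse ranking was studied sequentially in [15] and in batches in [13]. Round complexity is also well studied for best and top-$m$ arm identification [1, 10, 14, 21]. The closest general result is by Tuynman and Degenne [22]. For problems with a unique answer that satisfy a regularity assumption, they use logarithmically many rounds, but their sample bound contains a term at least $n$ times the characteristic time of the instance. The round lower bounds in all these works are at most logarithmic.

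Two generic simulations are folklore. One pulls $T$ random arms $T$ times each, as in the canonical graph testers of Goldreich and Trevisan [7]. The other keeps a stock of samples for each arm and doubles it when it runs out (compare [11, 12]). It takes $O(n\log T)$ rounds, which is no gain when $n$ is close to $T$. We know of no earlier general simulation with nearly linear cost and $T^{1-\Omega(1)}$ rounds for all $n$. In property testing, Goldreich and Wigderson [8] showed that the quadratic gap of [7] is nearly tight, and Canonne and Gur [2] proved a round hierarchy.

We build on several known ideas. Tags are related to Nummelin splitting [19] and exact common information [17]. Our lists of transitions follow the stacks of Diaconis and Fulton [5] and the Markov exchangeability of [4]. The lower bound combines pointer chasing [18], the arm swapping argument of [20] and a multi-scale instance in the spirit of [21]. As in [8], the input itself supplies names for its unlabeled parts.

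**Notations.** We write $\log$ for the base 2 logarithm. Let $\varphi(p)=\arcsin\sqrt p$. The *$t$-cells* are the intervals of $[0,1]$ on which $\lfloor\sqrt t\,\varphi(p)\rfloor$ is constant. There are at most $3\sqrt t$ of them.

The *shuffled run* of a sequential algorithm $\mathcal A$ draws a uniform permutation $\sigma$, runs $\mathcal A$ on Bernoulli arms with means $\theta\circ\sigma$, and returns $\sigma$ together with the transcript. If $\mathcal A$ solves a symmetric problem and outputs $y$, then $\sigma y$ answers the original instance with the same error guarantee. It therefore suffices to simulate the shuffled run.

## 2 The Simulation

We replace each observed reward $X$ by a bit that equals 1 with probability $X$, so all arms may be taken to be Bernoulli.

A *schedule* consists of $\gamma\in(0,1]$ and integers $0=t_0<t_1<t_2<\cdots$ such that $t'_\ell\triangleq t_\ell+\lfloor\gamma t_\ell\rfloor\le t_{\ell+1}$. The next lemma is proved in Appendix B.1.

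**Lemma 2** (Tags). *For every schedule there is a randomized rule, not depending on $p$, that gives an arm of mean $p$ tags $Q_0=\star,Q_1,Q_2,\dots$. The level-$\ell$ tag $Q_\ell$ lies in a finite set and is computed from the first $t'_\ell$ rewards. Moreover:*

*(i) There are nonnegative functions $\psi_p$ and $\kappa$, with $\kappa$ not depending on $p$, such that*

$$\Pr[Q_1=q_1,\dots,Q_\ell=q_\ell]=\psi_p(q_\ell)\prod_{j=1}^{\ell}\kappa(q_{j-1},q_j).$$

*(ii) Given $Q_1,\dots,Q_\ell$, the first $t_\ell$ rewards are independent of $Q_{\ell+1}$, and their law does not depend on $p$.*

*(iii) For every $\ell\ge1$, $t_\ell$-cell $J$ and $\lambda\ge1$, there is a set $\mathcal Q_\ell(J,\lambda)$ of $O(\lambda^3/\gamma^2)$ tags, increasing in $\lambda$, that contains $Q_\ell$ with probability at least $1-6e^{-\lambda}$ whenever $p\in J$.*

Tags of different levels are regarded as distinct. To *advance* an arm is to reveal its next tag. Advancing from a tag $q$ of level $\ell$ costs $c_q\triangleq t'_{\ell+1}-t'_\ell$ pulls. A *procedure* is an algorithm that advances arms and sees only their tags.

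Any sequential algorithm $\mathcal A$ can be viewed as a procedure. When $\mathcal A$ asks for reward number $t_{\ell-1}+1$ of an arm, we advance that arm to level $\ell$. We then generate its rewards up to number $t_\ell$ from their conditional law, given its tags and the rewards already generated. By (ii) this needs no knowledge of the mean, and by induction on $\ell$ the tags and generated rewards have the correct joint law. We use this view from now on.

**Claim 3.** *For any procedure, with probability at least $1-\delta$ the following holds for all $i,\ell\ge1$. The level-$\ell$ tag of the $i$-th arm to be touched lies in $\mathcal Q_\ell(J,\ln(24i^2\ell^2/\delta))$, where $J$ is the $t_\ell$-cell of its mean.*

*Proof.* The tags of an untouched arm are independent of the past. Apply (iii) and use $\sum_{i,\ell}\delta/(4i^2\ell^2)\le\delta$. $\square$

Our simulation, named `BSim`, is given in Algorithm 1. It advances *physical* arms and stores the outcomes of advances from tag $q$ in a list $Z_q$. Meanwhile $\mathcal A$ runs on *virtual* arms, which take their transitions from these lists. One virtual arm may thus use data from many physical arms. The two sets of arms are matched only at the end.

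---

**Algorithm 1:** `BSim`

**Input:** an algorithm $\mathcal A$, a schedule, and integer quotas $b_0,b_1,\ldots\ge0$ that are eventually zero

1. Draw a uniform permutation $\pi$ and let physical arm $i$ be input arm $\pi(i)$. All physical and virtual arms start with tag $\star$.
2. For each level $\ell$ and each tag $q$ of that level, let $Z_q$ be empty and set $\tau_q\leftarrow b_\ell$. Call `Sweep`.
3. Run $\mathcal A$. When it makes its $j$-th advance from tag $q$, counting over all virtual arms:
   - if $j>|Z_q|$ (a *miss*), set $\tau_q\leftarrow\lfloor(1+\gamma)j\rfloor$ and call `Sweep`;
   - read the $j$-th entry of $Z_q$ and make it the new tag of the virtual arm.
4. When $\mathcal A$ halts, go through the unread entries in order of creation. An entry of $Z_q$ becomes the new tag of the lowest-numbered virtual arm with tag $q$.
5. Let $\nu$ be the lexicographically first tag-preserving bijection from virtual to physical arms. Return $\sigma=\pi\circ\nu$ and the transcript of $\mathcal A$.

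`Sweep`: For $\ell=0,1,\dots$, do the following in one round, skipping empty rounds. For each tag $q$ of level $\ell$, advance the $\tau_q-|Z_q|$ lowest-numbered physical arms with tag $q$, or all of them if there are fewer. Append the new tags to the respective lists in order of arm number.

---

Let $D_q$ be the number of entries of $Z_q$ read in Line 3. Let $N_v$ be the number of times $\mathcal A$ pulls virtual arm $v$, and let $\ell(v)$ be the least $\ell$ with $t_\ell\ge N_v$. Then

$$\sum_{q\text{ of level }\ell}D_q=|\{v:N_v>t_\ell\}|,\qquad \sum_qD_qc_q=\sum_vt'_{\ell(v)}.\tag{1}$$

The number of real pulls is $\sum_q|Z_q|c_q$.

**Lemma 4.** *The sweep after a miss creates the missing entry. A tag $q$ of level $\ell$ causes no miss if $D_q\le b_\ell$, and at most $1+\log_{1+\gamma}D_q$ misses otherwise. Moreover, $|Z_q|\le\max\{b_\ell,(1+\gamma)D_q\}$.*

*Proof.* A sweep treats the levels in increasing order. So after a sweep, for every $q$, either $|Z_q|=\tau_q$ or no physical arm has tag $q$.

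Consider a miss at $q$ with index $j=|Z_q|+1$. At least $j$ virtual arms have reached $q$. Each did so through a different entry, or started there if $q=\star$. Hence at least $j$ physical arms have reached $q$, and only $j-1$ have left. A physical arm therefore has tag $q$, which forces $j=\tau_q+1$. The new quota is at least $j$, so the sweep creates the entry.

The next miss at $q$, if any, has index $\lfloor(1+\gamma)j\rfloor+1>(1+\gamma)j$. All miss indices lie in $(b_\ell,D_q]$, which gives the remaining claims. $\square$

**Lemma 5** (Exactness). *Suppose the shuffled run of $\mathcal A$ halts almost surely. Then `BSim` is well defined, and its output has the law of the shuffled run. This includes the tags seen by $\mathcal A$.*

*Proof.* Fix the private coins of $\mathcal A$, including those used to generate rewards. Lines 2–3 then define a deterministic procedure $\mathcal B$ on the physical arms.

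The *record* $Z$ of a procedure lists, for each tag $q$, the outcomes of its advances from $q$ in order. The record of a deterministic procedure determines its entire run, since the run can be replayed from the lists. Suppose the replay reads exactly $Z$ and halts, leaving arm $i$ with tag $q_i$. By Lemma 2(i), on arms with means $p_1,\dots,p_n$, the procedure halts with record $Z$ with probability

$$\kappa(Z)\prod_{i=1}^n\psi_{p_i}(q_i),\qquad\text{where }\kappa(Z)\triangleq\prod_q\prod_{j\le|Z_q|}\kappa(q,Z_q[j]).\tag{2}$$

Define a reference procedure $\mathcal A^+$ on arms with means $\theta\circ\sigma$, where $\sigma$ is uniform. It first runs $\mathcal A$ with real advances. It then runs an imaginary copy of $\mathcal B$. When that copy makes its $j$-th advance from $q$, it is given the $j$-th entry for $q$ in the record of $\mathcal A^+$. If this entry does not exist yet, $\mathcal A^+$ creates it by advancing its lowest-numbered arm with tag $q$.

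Such an arm exists. Indeed, at least $j$ imaginary arms have reached $q$, so at least $j$ real arms have, and only $j-1$ real arms have left. Also, the copy of $\mathcal A$ inside $\mathcal B$ reads exactly the entries created in the first phase. By Lemma 4, $\mathcal A^+$ therefore halts whenever $\mathcal A$ does.

Since $\mathcal B$ halts only after obtaining every entry that $\mathcal A$ reads, $\mathcal B$ and $\mathcal A^+$ halt on the same set of records. On such a record $Z$, Lines 3 and 4 are exactly the replays of the two phases of $\mathcal A^+$. So Line 4 is well defined, and it leaves virtual arm $v$ with the final tag $q_v$ of arm $v$ in $\mathcal A^+$. The record determines how many arms end with each tag, so $\nu$ exists. It is a function of $Z$.

Now `BSim` ends with record $Z$ and permutation $\sigma$ exactly when $\pi=\sigma\circ\nu^{-1}$ and $\mathcal B$ halts with record $Z$. In that case physical arm $\nu(v)$ has mean $\theta_{\sigma(v)}$ and tag $q_v$. By (2), the probability is

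$$\frac1{n!}\,\kappa(Z)\prod_v\psi_{\theta_{\sigma(v)}}(q_v).$$

By (2) again, this is also the probability of $(Z,\sigma)$ under $\mathcal A^+$. The first phase of $\mathcal A^+$ is the shuffled run, and in both experiments the run of $\mathcal A$ is the same function of $Z$. $\square$

## 3 The Fixed Budget Case

Taking $\delta=1/10$ in the following theorem gives the upper bound of Theorem 1.

**Theorem 6.** *Let $\mathcal A$ make at most $T\ge4$ pulls. For any $1\le R\le T$ and $\delta\in(0,1/2)$, the shuffled run of $\mathcal A$ can be simulated within total variation distance $\delta$ using at most $R$ rounds and*

$$O\left(T+(T/R)^{\beta_R}\log^{10}(T/\delta)\right)$$

*pulls.*

*Proof.* Let $\lambda=\log(T/\delta)$ and $L=\lceil\log T\rceil+2$. We run `BSim` with $\gamma=1$ and $b_0=T$. There is no miss at $\star$, so at most $T$ physical arms are touched. With the schedules below, no arm goes beyond level $L$.

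By Claim 3 applied to the physical arms, the following event has probability at least $1-\delta$:

$$\mathcal E:\quad\text{at each level }\ell\ge1,\text{ only }O(\lambda^3\sqrt{t_\ell})\text{ distinct tags occur.}$$

We bound the rounds always and the pulls on $\mathcal E$. We abort if a round would exceed the pull bound. By Lemma 5, this changes the output law by at most $\delta$.

*Case 1: $R<2L^3$.* Let $r=\min\{R,\lceil\log\log T\rceil\}$ and $\alpha=T^{1/(2-2^{1-r})}$, so that $\alpha T=T^{\beta_r}$. For $\ell\ge1$ set

$$t_\ell=2^\ell\left\lceil\alpha^{2-2^{1-\ell}}\right\rceil,\qquad b_\ell=\lfloor T/t_\ell\rfloor.$$

By (1) we have $D_q\le b_\ell$, so there are no misses. Since $t_r>T$, the initial sweep takes at most $r$ rounds. Using $t_{\ell+1}/\sqrt{t_\ell}\le2^{\ell+2}\alpha$, its cost on $\mathcal E$ is at most

$$2Tt_1+\sum_{\ell=1}^{r-1}O(\lambda^3\sqrt{t_\ell})\cdot\frac T{t_\ell}\cdot2t_{\ell+1}=O(\lambda^32^r\alpha T)=O(\lambda^4T^{\beta_r}).$$

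If $r<R$, then $2^r\ge\log T$, so $T^{\beta_r}\le2T^{3/2}$. In either case $T^{\beta_r}\le2T^{\beta_R}\le2R^2(T/R)^{\beta_R}$. The bound follows because $R^2=O(\lambda^6)$.

*Case 2: $R\ge2L^3$.* Let $g=R/(2L^3)\ge1$. For $\ell\ge1$ set $t_\ell=2^{\ell-1}$ and $b_\ell=\lfloor T/(gt_\ell)\rfloor$.

By (1), at most $g$ tags of each level have $D_q>b_\ell$, and by Lemma 4 each causes at most $L$ misses. Arms advance only from levels below $L$. The number of rounds is thus at most $L(1+gL^2)\le R$.

Since $t'_{\ell(v)}\le4N_v$, (1) gives $\sum_qD_qc_q\le4T$. Note that $b_\ell=0$ when $t_\ell>T/g$. By Lemma 4, the cost on $\mathcal E$ is at most

$$O(T)+\sum_{\ell\ge1:\ t_\ell\le T/g}O(\lambda^3\sqrt{t_\ell})\cdot\frac T{gt_\ell}\cdot2t_\ell=O\left(T+\lambda^3(T/g)^{3/2}\right),$$

which is within the claimed bound. $\square$

## 4 The Fixed Confidence Case

We now let $\mathcal A$ decide when to stop. The number of rounds is governed by the following quantity.

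**Definition 3** (Width). *The width $\omega$ of a run is the maximum, over integers $t\ge1$, of the number of $t$-cells that contain the mean of an arm pulled at least $t$ times.*

**Theorem 7.** *Let $\epsilon\in(0,1]$, and suppose the shuffled run of $\mathcal A$ halts almost surely. With parameters depending only on $\epsilon$, `BSim` has exactly the output law of the shuffled run. If the simulated run makes $N$ pulls and has width $\omega$, then:*

*(i) `BSim` makes at most $(1+\epsilon)N$ pulls;*

*(ii) for any $\delta\in(0,1)$, with probability at least $1-\delta$ it uses $O(\omega\,\epsilon^{-5}\log^6((N+2)/\delta))$ rounds;*

*(iii) $\omega\le\min\{n,3N^{1/3}\}$.*

*Proof.* Take $\gamma=\epsilon/4$, $t_{\ell+1}=t'_\ell+1$ and $b_\ell=0$. Exactness is Lemma 5.

If $t_{\ell-1}<N_v\le t_\ell$, then

$$t'_\ell\le(1+\gamma)\big((1+\gamma)t_{\ell-1}+1\big)\le(1+\gamma)^2N_v.$$

By Lemma 4 and (1), the number of pulls is at most $(1+\gamma)^3N\le(1+\epsilon)N$. This proves (i).

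Let $\lambda=\log((N+2)/\delta)$. Only levels with $t_\ell<N$ ever have a positive quota. Since $t_{\ell+1}\ge(1+\gamma)t_\ell$, there are $O(\lambda/\gamma)$ such levels. A tag of level $\ell\ge1$ with $D_q>0$ was held by a virtual arm with $N_v>t_\ell$. By Lemma 5 we may apply Claim 3 to the simulated run, in which $i,\ell\le N$. So with probability at least $1-\delta$, each level has $O(\omega\lambda^3/\gamma^2)$ such tags. Each tag causes $O(\lambda/\gamma)$ sweeps, and each sweep takes $O(\lambda/\gamma)$ rounds. Multiplying these four bounds gives (ii).

Finally, $\min\{N/t,3\sqrt t\}\le3N^{1/3}$ for every $t$, which gives (iii). $\square$

For a symmetric problem, Theorem 7 preserves the error guarantee of $\mathcal A$. On every instance it also preserves, within a factor $1+\epsilon$, the expected cost of $\mathcal A$ on randomly ordered Bernoulli arms with the same means.

The width can be far below $N^{1/3}$. Consider ordinary coarse ranking with means in $[1/4,3/4]$, and let $\Delta_i$ be the distance from $\theta_i$ to the nearest mean in another cluster. Suppose a run pulls each arm $i$ at most $\Lambda/\Delta_i^2$ times, where $\Lambda\ge1$. An arm pulled $t$ times is then within $\sqrt{\Lambda/t}$ of an endpoint of some cluster, so $\omega=O(k\sqrt\Lambda)$.

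## 5 Lower Bounds

In *coarse ranking with a menu*, we are given a set $\mathcal M$ of boundary vectors. We must output some $\mathbf m\in\mathcal M$ and a correct coarse ranking for $\mathbf m$. In particular, no boundary of $\mathbf m$ may separate equal means. This problem is symmetric.

**Theorem 8.** *Let $h$ and $R$ be positive integers, let $M=2^h$, and suppose $V\triangleq\lfloor M/(8h)\rfloor>16R$. There are a menu and a permutation-closed set $\Theta\subseteq[1/4,3/4]^n$, with $n<M^2$, such that:*

*(i) a sequential algorithm solves the problem with error $1/10$ and budget $O(Rh^5M^2)$;*

*(ii) any $R$-round algorithm with error $1/3$ and budget $W$ satisfies, even on Bernoulli arms,*

$$W=\Omega(M^3/h^3)\qquad\text{and}\qquad W\ge(\eta M)^{2\beta_R},\quad\text{where }\eta\triangleq\frac{2^{-R}}{10^4h}.$$

*Proof.* We first build the instances. A position $z\in[M-1]$ has *height* $\ell$ if it is an odd multiple of $2^\ell$. Place $2\cdot4^\ell$ arms there, with nominal mean $\mu_z=\frac14+\frac z{2M}$. There are $M2^\ell$ arms of height $\ell$ for each $0\le\ell<h$, so $n=M(M-1)$.

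Call an odd position *good* if its distance to $2^\ell\mathbb Z$ is at least $2^\ell/(8h)$ for all $1\le\ell<h$. At most $2x$ odd integers have absolute value below $x$. So each $\ell$ excludes at most a $1/(2h)$ fraction of the odd positions, and at least $M/4$ positions are good. Choose distinct good positions $z(v,i,c)$ for all *nodes* $v\in\{0,\dots,V-1\}$, $i\in[h]$ and $c\in\{0,1\}$. Each node owns $2h$ positions with two arms each.

An instance encodes a cyclic permutation $F$ of the nodes. Position $z(v,i,c)$ is *split* if the $i$-th bit of $F(v)$ is $c$. The first arm at a split position $z$ has mean $\mu_z+\Delta$, where $\Delta=1/(4M)$. All other arms have their nominal means. Let $\Theta$ consist of these vectors in all orders. Arms $a,b$ at positions $z\ne z'$ satisfy

$$|z-z'|\,\Delta\le|\theta_a-\theta_b|\le|z-z'|/M.\tag{3}$$

For odd $z$, let $m(z)$ be one plus the number of arms at larger positions. This boundary falls between the two arms at $z$, so it is admissible exactly when $z$ is split.

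Let $d=16R$. For every sequence of distinct nodes $0=v_0,v_1,\dots,v_d$, the menu contains the vector whose inner boundaries are

$$m\big(z(v_j,\,i,\,\text{$i$-th bit of }v_{j+1})\big),\qquad0\le j<d,\quad i\in[h].$$

Only the sequence $v_j=F^j(0)$ is admissible. A correct answer therefore reveals $F(0),\dots,F^d(0)$.

*The sequential algorithm.* Given a good position $z$, we find the sign of $\theta_a-\mu_z$ for every arm $a$ as follows. For $\varepsilon=1,\frac12,\dots,\frac\Delta4$, estimate $\theta_a$ within $\varepsilon$ using $O(h/\varepsilon^2)$ pulls. Stop when the estimate differs from $\mu_z$ by more than $\varepsilon$, and declare equality if this never happens.

If all estimates are accurate, the signs are correct and arm $a$ costs $O(h/\max\{\Delta,|\theta_a-\mu_z|\}^2)$ pulls. Since $z$ is good, (3) shows that the arms of height $\ell$ together cost

$$O\left(\frac{h4^\ell}{\Delta^2}\left(\frac{h^2}{4^\ell}+\sum_{j\ge1}\frac1{j^24^\ell}\right)\right)=O(h^3M^2).$$

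So one position costs $O(h^4M^2)$ pulls. The signs tell us whether $z$ is split and, if it is, which arms lie above the boundary $m(z)$.

We follow the pointers from node 0, examining $2hd$ positions. There are $M^{O(1)}$ estimates in total, so with suitable constants all are accurate with probability $9/10$ (Lemma 11). Capping the budget proves (i).

*The lower bounds.* Let $t^*=(M/(100h))^2$. Call a node *heavy* if one of its arms is pulled more than $t^*$ times. The following claim is proved in Appendix B.2.

**Claim 9.** *For every $R$-round algorithm with error $1/3$, there is a Bernoulli instance in $\Theta$ on which the expected number of heavy nodes exceeds $V/100$.*

The claim immediately gives $W\ge Vt^*/100=\Omega(M^3/h^3)$.

For the second bound, we show that the arms of positive height hide the arms of the nodes. We may assume that $\eta M\ge1$ and that the algorithm starts by permuting the arms uniformly. Fix any Bernoulli instance in $\Theta$. Let $N_a^r$ be the number of pulls of arm $a$ in the first $r$ rounds.

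**Claim 10.** *For any arms $a,b$, any $r\ge1$ and any $s,s'\ge0$,*

$$\Pr[N_a^r>s']\le\Pr[N_b^r>s']+\Pr[N_a^{r-1}>s]+\Pr[N_b^{r-1}>s]+4|\theta_a-\theta_b|\sqrt s.$$

*Proof of Claim 10.* The event $\{N_a^r>s',\ N_a^{r-1}\le s,\ N_b^{r-1}\le s\}$ depends on arms $a$ and $b$ only through their first $\lfloor s\rfloor$ rewards. By Lemma 11(iii), swapping their means changes its probability by at most $4|\theta_a-\theta_b|\sqrt s$. Because of the initial permutation, $N_a^r$ in the swapped instance has the law of $N_b^r$ in the original one. $\square$

Let $\alpha=(\eta M)^{2/(2-2^{1-R})}$, and suppose for contradiction that $W\le\alpha(\eta M)^2=(\eta M)^{2\beta_R}$. Put $s_r=\alpha^{2-2^{1-r}}$, so that

$$s_0=1,\qquad s_r=\alpha\sqrt{s_{r-1}},\qquad s_R=(\eta M)^2\le t^*.$$

For $r\in[R]$, let $\ell_r$ be the largest integer with $2^{\ell_r}\le\eta M/\sqrt{s_{r-1}}$. Then $h>\ell_1\ge\dots\ge\ell_R\ge0$. Let $p_r$ be the maximum, over $\ell\le\ell_r$, of $\Pr[N_a^r>s_r]$ for a uniformly random arm $a$ of height $\ell$. Let $p_0=0$.

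For a uniformly random arm $b$ of height $\ell_r$, counting pulls gives

$$\Pr[N_b^r>s_r]\le\frac W{s_rM2^{\ell_r}}\le2\eta.\tag{4}$$

Now let $a$ be a uniformly random arm of height $\ell<\ell_r$. Its position lies in a dyadic interval of length $2^{\ell_r+1}$, whose midpoint has height $\ell_r$. Let $b$ be a random arm at that midpoint. Then $b$ is uniform among the arms of height $\ell_r$, and (3) gives $|\theta_a-\theta_b|\le\eta/\sqrt{s_{r-1}}$. Averaging Claim 10 over $(a,b)$ and using (4), we obtain

$$p_r\le2\eta+2p_{r-1}+4\eta.$$

Hence $p_R\le6\eta2^R$. There are $M$ arms of height 0, so the expected number of heavy nodes is at most $6M/(10^4h)$. Since $V\ge M/(16h)$, this is at most $V/100$, contradicting Claim 9. $\square$

*Proof of the lower bound in Theorem 1.* Finding the better of two arms with means $\frac12\pm\frac2{\sqrt T}$ is possible with $T$ pulls and requires $\Omega(T)$ pulls (Lemma 11). So $W(T,R)=\Omega(T)$. We also note that

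$$(T/R)^{\beta_R}\le2(T/R)^{3/2}\quad\text{whenever }R>\log\log T.\tag{5}$$

If $R\ge T^{1/3}/\log^3T$, then (5) gives $(T/R)^{\beta_R}=\tilde O(T)$, and we are done.

Otherwise, take the largest $h$ for which the budget in Theorem 8(i) is at most $T$. Then $h\le\log T$ and $M^2=\Omega(T/(R\log^5T))$. It follows that $M=\Omega(R\log^2T)$, so $V>16R$ for large $T$.

If $R>\log\log T$, the first bound of Theorem 8(ii) and (5) give the result. If $R\le\log\log T$, then $\eta=\Omega(\log^{-2}T)$, and the second bound gives the result. $\square$

In particular, the exponent $1/3$ in Theorem 7 cannot be lowered.

## 6 Conclusion

We have determined, up to polylogarithmic factors, the worst-case tradeoff between pulls and rounds for symmetric problems with rewards in $[0,1]$. Symmetry always allows a polynomial saving in rounds at nearly linear cost, but it does not guarantee the logarithmic round complexity of coarse ranking. We have not optimized the powers of $\log T$ and $1/\epsilon$. Our hard menus are large and specially constructed, and it remains open to characterize the menus that can be handled in polylogarithmically many rounds.

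## References

[1] A. Agarwal, S. Agarwal, S. Assadi, and S. Khanna. Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. COLT, 2017.

[2] C. Canonne and T. Gur. An adaptivity hierarchy theorem for property testing. *Computational Complexity*, 2018.

[3] T. Cover and J. Thomas. *Elements of Information Theory*. Wiley, 2006.

[4] P. Diaconis and D. Freedman. De Finetti's theorem for Markov chains. *Annals of Probability*, 1980.

[5] P. Diaconis and W. Fulton. A growth model, a game, an algebra, Lagrange inversion, and characteristic classes. *Rend. Sem. Mat. Univ. Politec. Torino*, 1991.

[6] D. Dubhashi and A. Panconesi. *Concentration of Measure for the Analysis of Randomized Algorithms*. Cambridge University Press, 2009.

[7] O. Goldreich and L. Trevisan. Three theorems regarding testing graph properties. *Random Structures & Algorithms*, 2003.

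[8] O. Goldreich and A. Wigderson. Non-adaptive vs adaptive queries in the dense graph testing model. FOCS, 2021.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[10] T. Jin, Y. Yang, J. Tang, X. Xiao, and P. Xu. Optimal batched best arm identification. NeurIPS, 2024.

[11] P. Joulani, A. György, and C. Szepesvári. Online learning under delayed feedback. ICML, 2013.

[12] A. Karbasi, V. Mirrokni, and M. Shadravan. Parallelizing Thompson sampling. NeurIPS, 2021.

[13] N. Karpov and Q. Zhang. Batched coarse ranking in multi-armed bandits. NeurIPS, 2020.

[14] N. Karpov, Q. Zhang, and Y. Zhou. Collaborative top distribution identifications with limited interaction. FOCS, 2020.

[15] S. Katariya, L. Jain, N. Sengupta, J. Evans, and R. Nowak. Adaptive sampling for coarse ranking. AISTATS, 2018.

[16] S. Katariya, A. Tripathy, and R. Nowak. MaxGap bandit: Adaptive algorithms for approximate ranking. NeurIPS, 2019.

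[17] G. R. Kumar, C. T. Li, and A. El Gamal. Exact common information. ISIT, 2014.

[18] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 1993.

[19] E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1978.

[20] M. Simchowitz, K. Jamieson, and B. Recht. The simulator: Understanding adaptive sampling in the moderate-confidence regime. COLT, 2017.

[21] C. Tao, Q. Zhang, and Y. Zhou. Collaborative learning with limited interaction: Tight bounds for distributed exploration in multi-armed bandits. FOCS, 2019.

[22] A. Tuynman and R. Degenne. The batch complexity of bandit pure exploration. arXiv:2502.01425, 2025.

# Appendix

## A Probability Tools

**Lemma 11.**

*(i) The average $\hat p$ of $t$ independent samples in $[0,1]$ with mean $p$ satisfies*

$$\Pr[|\hat p-p|>x]\le2e^{-2tx^2}\qquad\text{and}\qquad\Pr[|\varphi(\hat p)-\varphi(p)|>x]\le2e^{-tx^2}.$$

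*(ii) A hypergeometric variable $X$ satisfies $\Pr[X\ge x]\le2^{-x}$ for $x\ge6\,\mathbb E[X]$.*

*(iii) For $p,p'\in[1/4,3/4]$, the laws of $t$ Bernoulli samples with means $p$ and $p'$ are within total variation distance $2|p-p'|\sqrt t$.*

Items (i) and (ii) are Chernoff–Hoeffding bounds [6, 9]. The second part of (i) follows from the relative entropy form of the bound, since by Jensen's inequality

$$\mathrm{kl}(p',p)\ge-2\ln\cos(\varphi(p')-\varphi(p))\ge(\varphi(p')-\varphi(p))^2.$$

Item (iii) follows from Pinsker's inequality [3] and $\mathrm{kl}(p',p)\le(p-p')^2/(p(1-p))$.

## B Missing Proofs

### B.1 Proof of Lemma 2

**Construction.** Fix a level $\ell\ge1$, and write $t=t_\ell$ and $u=\lfloor\gamma t\rfloor$. Let $s$ and $S$ be the sums of the first $t$ and the first $t+u$ rewards.

Let $s_0$ be the least integer such that $s_0/t$ lies in the same $t$-cell as $s/t$. Let $S_0$ be the least integer such that $S_0/(t+u)$ lies in the same $t$-cell as $S/(t+u)$. We call $s_0$ and $S_0$ the *anchors*. Put

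$$x=S-S_0,\qquad y=s-s_0,\qquad a=S_0-s_0,\qquad b=u-a.$$

Then $S-s=a+x-y$ and $u-(S-s)=b+y-x$.

The tag is $q=(s_0,S_0,i,j)$. If $a<0$ or $b<0$, set $(i,j)=(x,y)$. Otherwise draw $i$ and $j$ independently, with fresh coins, from the hypergeometric laws

$$\Pr[i]=\frac{\binom xi\binom a{y-i}}{\binom{a+x}y},\qquad\Pr[j]=\frac{\binom yj\binom b{x-j}}{\binom{b+y}x}.$$

Let $K(q\mid s,S)$ be the probability of tag $q$. We claim that there are nonnegative functions $f_q$ and $g_q$ such that

$$\binom u{S-s}K(q\mid s,S)=f_q(s)\,g_q(S)\tag{6}$$

for all $0\le s\le t$ and $0\le S\le t+u$. The left side is read as zero when $S-s\notin[0,u]$.

If $a<0$ or $b<0$, the tag determines $(s,S)$, and (6) is immediate. Otherwise, when $s$ and $S$ have the anchors specified by $q$, cancelling factorials shows that the left side equals

$$\left[\frac{u!\,y!}{(b+y)!}\binom a{y-i}\binom yj\right]\cdot\left[\frac{x!}{(a+x)!}\binom xi\binom b{x-j}\right].$$

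This product vanishes when $y>a+x$ or $x>b+y$, that is, when $S-s\notin[0,u]$. For fixed $q$, the first bracket depends only on $s$ and the second only on $S$. Multiplying each by the indicator that its anchor is correct gives (6).

**Proof of (i).** Let $S_\ell$ denote the sum of the first $t'_\ell$ rewards, and set $g_\star(0)=1$. For tags $q$ of level $\ell$ and $q'$ of level $\ell+1$, define

$$\kappa(q,q')=\sum_{S,s'}g_q(S)\binom{t_{\ell+1}-t'_\ell}{s'-S}f_{q'}(s').$$

We claim that

$$\Pr[Q_1=q_1,\dots,Q_\ell=q_\ell,\ S_\ell=S]=g_{q_\ell}(S)\,p^S(1-p)^{t'_\ell-S}\prod_{r=1}^\ell\kappa(q_{r-1},q_r).\tag{7}$$

This is trivial at level 0. Condition on the tags up to level $\ell$ and on $S_\ell=S$. By (6), the probability that $Q_{\ell+1}=q'$ and $S_{\ell+1}=S'$ is

$$\sum_{s'}\binom{t_{\ell+1}-t'_\ell}{s'-S}f_{q'}(s')\,g_{q'}(S')\,p^{S'-S}(1-p)^{t'_{\ell+1}-t'_\ell-(S'-S)}.$$

Multiplying by (7) and summing over $S$ proves (7) at level $\ell+1$. Item (i) follows with $\psi_p(q)=\sum_Sg_q(S)p^S(1-p)^{t'_\ell-S}$.

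**Proof of (ii).** Let $\xi$ be the first $t_\ell$ rewards, with sum $s$. The earlier tags are computed from $\xi$, so their conditional probability $w(q_1,\dots,q_{\ell-1}\mid\xi)$ does not depend on $p$. By (6),

$$\Pr[\xi,\ q_1,\dots,q_\ell,\ S_\ell=S]=\Big[w(q_1,\dots,q_{\ell-1}\mid\xi)\,f_{q_\ell}(s)\Big]\cdot\Big[g_{q_\ell}(S)\,p^S(1-p)^{t'_\ell-S}\Big].$$

So given the tags, $\xi$ is independent of $S_\ell$, and its law does not depend on $p$. The tag $Q_{\ell+1}$ is a function of $S_\ell$, later rewards and fresh coins. This proves (ii).

**Proof of (iii).** By Lemma 11(i), with probability at least $1-4e^{-\lambda}$, both $\varphi(s/t)$ and $\varphi(S/(t+u))$ are within $\sqrt{\lambda/t}$ of $\varphi(p)$. Assume this event. The corresponding values for the anchors are then within $2\sqrt{\lambda/t}$ of $\varphi(p)$. So each anchor has only $O(\sqrt\lambda)$ possible values as $p$ ranges over $J$.

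By Taylor's theorem for $\sin^2$, if $|\varphi(p')-\varphi(p)|\le\rho$, then $|p'-p|\le2\rho\sqrt{p(1-p)}+\rho^2$. Put

$$v=tp(1-p),\qquad B=4\sqrt{\lambda v}+4\lambda.$$

Then $s$ and its anchor are within $B$ of $tp$, while $S$ and its anchor are within $2B$ of $(t+u)p$. Since $\min\{up,u(1-p)\}\ge\gamma v-1$, we get

$$x,y\le4B,\qquad a,b\ge\gamma v-1-3B.$$

If $v\le10^4\lambda/\gamma^2$, then $i,j\le4B=O(\lambda/\gamma)$.

Otherwise $B\le8\sqrt{\lambda v}\le0.08\gamma v$, so $a,b\ge\gamma v/2$. The variables $i$ and $j$ are then hypergeometric with means at most

$$\frac{xy}{\min\{a,b\}}=O\left(\frac{\lambda v}{\gamma v}\right)=O(\lambda/\gamma).$$

By Lemma 11(ii), both are $O(\lambda/\gamma)$ except with probability $2e^{-\lambda}$.

Let $\mathcal Q_\ell(J,\lambda)$ consist of the tags with these possible anchors and with $i,j\le C\lambda/\gamma$, for a large absolute constant $C$. This set is increasing in $\lambda$ and has size $O(\lambda^3/\gamma^2)$. $\square$

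### B.2 Proof of Claim 9

Suppose the expected number of heavy nodes is at most $V/100$ on every Bernoulli instance in $\Theta$. We turn the algorithm into one that finds $F(0),\dots,F^d(0)$ with few parallel queries to $F$, and then show that this is impossible.

**The reduction.** List the arms by position. Only the first arm at each position of a node depends on $F$. For such an arm, let $P_0$ and $P_1$ be the laws of its first $\lfloor t^*\rfloor$ rewards when its position is unsplit and split. By Lemma 11(iii), their total variation distance is at most $\rho\triangleq2\Delta\sqrt{t^*}=1/(200h)$. We can therefore write

$$P_c=(1-\rho)P+\rho P'_c,\qquad c\in\{0,1\},$$

for some distributions $P,P'_0,P'_1$.

Mark each such arm independently with probability $\rho$. In an initial round, query $F$ at every node with a marked arm. The expected number of these nodes is at most $2h\rho V=V/100$. Draw the first $\lfloor t^*\rfloor$ rewards from the appropriate $P'_c$ for marked arms, and from $P$ for unmarked ones.

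Now simulate the algorithm. In each round, query $F$ at the nodes that become heavy in that round. This lets us generate all requested rewards with the correct law.

The simulation has $R+1$ rounds and at most $V/50$ queries in expectation. Abort it if it would exceed $V/4$ queries. By Markov's inequality, it still finds the path with probability at least $2/3-4/50>1/2$, for every $F$.

**Pointer chasing.** Let $F$ be a uniformly random cyclic permutation, and fix the coins of the query algorithm. At any time, the known pointers divide the nodes into directed paths, which we call *segments*. Each segment ends at an unqueried node. Given the answers so far, the cyclic order of the segments is uniform.

Consider one round. Apart from the segment containing 0, at least $3V/4-1\ge V/2$ segments have an end that is not queried in this round. Call them *blocking*. A node becomes newly reachable from 0 through known pointers only if its segment comes before every other blocking segment, in the order starting after the segment of 0. This has probability at most $2/V$. So the known path from 0 grows by at most 2 in expectation per round.

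After $R+1\le2R$ rounds, the known path has length at least $d=16R$ with probability at most $1/4$. If it is shorter, its next node is uniform among at least $V/2$ segment starts. The algorithm thus outputs the whole path with probability at most $1/4+2/V<1/2$, a contradiction. $\square$
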